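# THE PRICE OF AN $\ell_1$ PENALTY IN RISK MINIMIZATION FOR TIME SERIES BINARY CHOICE

Claude

*Autonomous unpublished manuscript*

Jiang and Tanner (2010) showed that penalizing the sample classification error by the number of selected variables gives a nearly root-$N$ excess risk. They conjectured that an $\ell_1$ penalty could be used instead. We find the rate that such a penalty can deliver, for exponentially mixing series with one regressor of bounded conditional density and polynomially many bounded regressors. For fixed numbers of lags and relevant variables, an $\ell_1$ penalty attains the rate $(\ln N/N)^{1/3}$. If the number of candidate variables grows as a power of $N$ greater than one, and the density bound is a large enough constant, no strictly increasing function of the $\ell_1$ norm does better in the worst case, however it is tuned. The lower bound holds with uncorrelated regressors and a sparse Bayes rule. The root-$N$ rate also fails for one fixed process with independent regressors. In this setting, $\ell_q$ penalties with $0<q\le1$ keep the root-$N$ rate, up to logarithms, if and only if $q\le 2/3$. The same threshold limits all procedures that compete with dense rules in a fixed $\ell_q$ ball.

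## 1. INTRODUCTION

Let $(y_t,x_t)$ be a stationary time series with a binary outcome $y_t\in\{0,1\}$ and regressors $x_t\in\Re^K$. We wish to predict $y_t$ by a rule

$$I[b'z_t>0],\qquad z_t'=(1,x_t',y_{t-1},\ldots,y_{t-J}), \tag{1}$$

where $K$ may far exceed the sample size $N$. Jiang and Tanner (2010; henceforth JT) choose $b$ by minimizing the sample classification error, which is the maximum score criterion of Manski (1975), plus a multiple of the number of nonzero coefficients. Their Theorem 2 shows that the resulting risk exceeds that of the best rule with $v$ variables by at most the order

$$\delta_N=N^{-1/2}(J+1)v\ln N. \tag{2}$$

JT propose two extensions. After their Theorem 2 they conjecture that the penalty can be built from the $\ell_1$ norm of $b$. In their Section 6 they suggest enlarging the comparison class to rules with a few large coefficients and many small ones. This paper shows how far each extension can go.

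Read as a statement about consistency, the conjecture is true. Read as a statement about the rate (2), it is false. For fixed $J$ and $v$, and with $K$ a power of $N$ greater than one, the worst-case rate is $(\ln N/N)^{1/3}$. Our lower bound covers the whole regularization path at once. Neither cross validation nor an oracle that knows the true risk can avoid it.

Correlated regressors and misspecification play no part in the lower bound. Its cause is that the classification error responds to arbitrarily small changes in the index, and an $\ell_1$ penalty charges too little for many small coefficients. A penalty built from $\sum_j|b_j|^q$ charges enough, up to logarithms, exactly when $q\le2/3$.

## 2. FORMULATION AND CONVERGENCE RATES

Given the data $(y_t,x_t)_{t=1}^N$, the risk and the empirical risk are

$$R(b)=\mathrm E\,|y_t-I[b'z_t>0]|,\qquad R_N(b)=(N-J)^{-1}\sum_{t=J+1}^N|y_t-I[b'z_t>0]|.$$

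Split $x_t'=(x_{1t},x_{2t}')$ with $x_{1t}$ scalar, and write

$$b'z_t=\gamma x_{1t}+\beta'w_t,\qquad w_t'=(1,x_{2t}',y_{t-1},\ldots,y_{t-J}).$$

As in Horowitz (1992) and JT, the scale is fixed by $|\gamma|=1$. The parameter space is $\bar\Omega=\{b:|\gamma|=1,\ \max_j|\beta_j|\le C_0\}$ for a constant $C_0\ge1$.

Let $|b|_0$ count the nonzero coefficients. For $0<q\le1$ let $|b|_q^q=\sum_j|b_j|^q=1+|\beta|_q^q$. We use a sparse and a dense comparison class, or *scope*:

$$H(v)=\{b\in\bar\Omega:|b|_0\le v\},\qquad H_q(B)=\{b\in\bar\Omega:|b|_q^q\le B\}.$$

Note that $H(v)\subset H_q(C_0v)$. All our results involve the rate

$$\epsilon_q(B)=B^{2/(2+q)}\left(\frac{\ln N}{N}\right)^{(2-q)/(2+q)}. \tag{3}$$

The last exponent equals $1/3$ at $q=1$ and $1/2$ at $q=2/3$.

To treat all penalties together, call $b\in\bar\Omega$ *dominated* if some $b^\circ\in\bar\Omega$ satisfies

$$R_N(b^\circ)\le R_N(b)\quad\text{and}\quad |b^\circ|_q^q\le|b|_q^q-1/N.$$

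The *path* $\mathcal E_q$ is the random set of undominated rules. It contains every minimizer over $\bar\Omega$ of

$$R_N(b)+\mathrm{pen}(|b|_q^q), \tag{4}$$

for every strictly increasing function pen. That function may depend on the data and on the true distribution.

The slack $1/N$ is there because the infimum of (4) need not be attained. Since $\mathrm{pen}(x)-\mathrm{pen}(x-1/N)$ is bounded away from zero on compact sets, $\mathcal E_q$ also contains all sufficiently accurate approximate minimizers. Moreover, any rule can be replaced by a member of $\mathcal E_q$ without increasing either term of (4).

## 3. NOTATION AND ASSUMPTIONS

We write $|u|_2$ and $|u|_\infty$ for the Euclidean and maximum norms, $x_+=\max(x,0)$, and $\lceil x\rceil$ for the least integer not below $x$. A *random sign* is uniform on $\{-1,1\}$. The positive constants $c$ and $C$ may change from line to line. We put

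$$r=2q/(2-q)\in(0,2],$$

so that $r>1$ if and only if $q>2/3$.

The first four assumptions come from JT. Their constants do not depend on $N$.

**Assumption 1.** The process $(y_t,x_t)$ is strictly stationary, and its strong mixing coefficients obey $\alpha(k)\le C_\alpha e^{-c_\alpha k}$ for constants $C_\alpha,c_\alpha>0$.

**Assumption 2.** Given $x_{2t}$ and all observations before time $t$, the variable $x_{1t}$ has a Lebesgue density bounded by a constant $S$.

**Assumption 3.** $|x_{2t}|_\infty\le1$.

**Assumption 4.** $K\le N^a$ for a constant $a>0$, and $0\le J\le N/2$.

JT restrict $J$ further. They also require a positive density and a conditional choice probability in $(0,1)$. Our upper bound needs neither of these two conditions, and all our examples satisfy both.

The lower bounds need more candidate variables than observations.

**Assumption 5.** $K\ge N^{a_0}$ for a constant $a_0>1$.

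## 4. PENALIZED EMPIRICAL RISK MINIMIZATION

Define the increasing concave function

$$\Delta_q(B)=\epsilon_q(B)+B^{1/(2-q)}\left(\frac{J+1}{N}\right)^{1/2}(\ln N)^4. \tag{5}$$

**THEOREM 1** (Performance of $\ell_q$ penalties). *Let $0<q\le1$ and let Assumptions 1–4 hold. There is a constant $\lambda_0$ such that, for each $\lambda\ge\lambda_0$ and all large $N$, the following hold with probability at least $1-N^{-2}$.*

*(i) If $\tilde b$ minimizes $R_N(b)+\lambda\Delta_q(|b|_q^q)$ over $\bar\Omega$ to within $1/N$, then for all $B\ge1$,*

$$R(\tilde b)-\inf_{b\in H_q(B)}R(b)\le 3\lambda\Delta_q(B)+1/N. \tag{6}$$

*(ii) For a given $B\ge1$, the bound (6) also holds for the linear penalty $\lambda B^{-1}\Delta_q(B)\,|b|_q^q$.*

Take $B=C_0v$ to compare with $H(v)$. For $q\le2/3$ the excess risk is at most of order $v^{3/4}\{(J+1)/N\}^{1/2}(\ln N)^4$. Up to logarithms, this is no larger than (2).

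For $q>2/3$, the first term of (5) is the larger one whenever

$$(J+1)(\ln N)^7\le\epsilon_q(B)^{1-r}. \tag{7}$$

For fixed $J$, condition (7) holds as soon as $\epsilon_q(B)$ decays like some power of $N$. For $q=1$ and fixed $B$, it allows nearly $N^{1/3}$ lags. Under (7), an $\ell_1$ penalty gives the rate $(v^2\ln N/N)^{1/3}$.

## 5. LOWER BOUNDS

Section 5.1 describes the examples. Section 5.2 bounds the risk along the path, and Section 5.3 treats dense scopes.

### 5.1. Specification of the Examples

The observations are i.i.d. over time. Let $m=v-1\ge1$, and take the following variables to be mutually independent:

- $x_{1t}$, with a symmetric density $p$;
- a random sign $s_t$, and a category $U_t$ uniform on $\{1,\ldots,m\}$;
- a vector $\xi_t$ of $K-1-m$ independent random signs.

The vector $x_{2t}$ consists of the $m$ signed dummies $s_tI[U_t=j]$ and the irrelevant regressors $\xi_t$. The outcome is

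$$y_t=I[x_{1t}+s_t>0],\quad\text{reversed independently with probability }1/4. \tag{8}$$

The components of $x_t$ are uncorrelated, and they are independent if $m=1$. The Bayes rule $b^*$ has coefficient one on $x_{1t}$ and on each dummy, so $b^*\in H(v)$. Also,

$$R(b)-R(b^*)=\tfrac12\,\mathsf d(b),\qquad \mathsf d(b)=P\{I[b'z_t>0]\ne I[x_{1t}+s_t>0]\}. \tag{9}$$

The idea is as follows. Few observations lie near the Bayes boundary. Shrinking the dummy coefficients lowers the penalty, and it also moves the boundary next to a cluster of observations. The amount saved can then be spent on tiny coefficients for $\xi_t$, which fit the reversed outcomes in that cluster.

A strip of width $g$ contains about $Ng$ observations. Fitting them costs about $g^q(Ng/\ln N)^{1-q/2}$ in $\sum_j|b_j|^q$. Setting this cost equal to $v$ gives (3). The proofs must also exclude accurate rules with much larger norms, up to and beyond those that fit the sample perfectly.

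### 5.2. Risk Performance along the Path

**THEOREM 2** (Lower bound for the whole path). *Fix $0<q\le1$ and $J\ge0$, and let Assumptions 4 and 5 hold. There are constants $S,c>0$ with the following property. For all large $N$ and every integer $2\le v\le N$, there is a positive density $p\le S$ such that, in model (8), with probability at least $1-N^{-2}$,*

$$\inf_{b\in\mathcal E_q}R(b)-\inf_{b\in H(v)}R(b)\ \ge\ c\min\{1,\epsilon_q(v)\}.$$

Suppose $q>2/3$, $J$ is fixed, the density bound is large enough, and (7) holds with $B=C_0v$. Theorems 1 and 2 then show that $\epsilon_q(v)$ is the exact worst-case order for the best penalty of the form (4), including the logarithm.

For $q=1$, no such penalty is uniformly consistent once $v$ is of order $(N/\ln N)^{1/2}$. By contrast, best subset selection has expected excess risk $O(v\ln N/N)$ in the same examples when $J=0$ (Chen and Lee, 2018, Thm. 2).

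The density in Theorem 2 changes with $N$, whereas JT's Theorem 2 is an almost sure statement about a given process. The next result uses a single process. It has an infinite list of regressors, of which the first $K=K_N$ are offered at sample size $N$.

**THEOREM 3** (Failure for a fixed process). *Fix $0<q\le1$, $J\ge0$, and $\nu>(2-q)/(2+q)$, and let Assumptions 4 and 5 hold. There is a bounded positive density $p$, not depending on $N$, such that in model (8) with $v=2$, almost surely for all large $N$,*

$$\inf_{b\in\mathcal E_q}R(b)-\inf_{b\in H(2)}R(b)\ \ge\ N^{-\nu}.$$

With $J=1$ this process meets every assumption of JT's Theorem 2, so their rule has excess risk $O(N^{-1/2}\ln N)$. For $q>2/3$ we may take $\nu<1/2$. Their conclusion then fails for every penalty of the form (4). For $q=1$ the exponent $\nu$ can be arbitrarily close to $1/3$.

### 5.3. Dense Scopes

For sparse scopes the loss is avoided by changing the penalty. For dense scopes no method avoids it. Below, $\hat f$ is any data-based classifier of $z_t$, not necessarily linear, and $R(\hat f)$ is its error on an independent copy of the process.

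**THEOREM 4** (Minimax bound for dense scopes). *Fix $0<q\le1$ and let Assumptions 4 and 5 hold. There is $c>0$ such that, for all large $N$, all $B\ge2$, and every $\hat f$, some i.i.d. process satisfying Assumptions 1–3 with $S=1$ has*

$$\mathrm E\,R(\hat f)-\inf_{b\in H_q(B)}R(b)\ \ge\ c\min\{1,\epsilon_q(B)\}.$$

Hence, for $q>2/3$, $S\ge1$, and under (7), $\epsilon_q(B)$ is the minimax rate over $H_q(B)$. The rule of Theorem 1(i) attains it without knowledge of $B$. For fixed $B\ge2$ and $J$, a nearly root-$N$ guarantee extends from $H(v)$ to $H_q(B)$ if and only if $q\le2/3$.

## 6. DISCUSSION

We have determined the cost of replacing the variable count in JT by an $\ell_1$ or $\ell_q$ penalty. The cube root found here concerns excess risk and comes from high dimensionality. It is distinct from the cube-root estimation rate of Kim and Pollard (1990).

Greenshtein (2006) studies persistence under $\ell_1$ constraints and is the work cited by JT for their conjecture. Later results for the unsmoothed criterion with i.i.d. data use subset constraints or penalties on the variable count (Chen and Lee, 2018, 2021; Mukherjee, Banerjee, and Ritov, 2021). Feng, Ning, and Zhao (2022) use an $\ell_1$ penalty, but they smooth the criterion and assume smooth densities. Tsybakov and van de Geer (2005) add to the classification error a concave function of weighted $\ell_1$ norms of the basis coefficients of a boundary curve. Their penalty is a precedent for that of Theorem 1(i).

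The exponent $1/(1+r)$, and the change of regime at $r=1$, are familiar from classes of sets with entropy exponent $r$ (Mammen and Tsybakov, 1999). Random approximation of a linear index is due to Maurey and underlies the margin bound of Schapire, Freund, Bartlett, and Lee (1998). That bound was sharpened by Gao and Zhou (2013) and by Larsen and Schalburg (2025). Combined directly with a density bound, these i.i.d. results give $N^{-1/4}$ in general and $N^{-1/3}$ for negligible training error, up to logarithms. Our Lemma A.4 is a bound of the same family. Theorem 4 uses a standard hypercube argument, close in spirit to the lower bounds of Grønlund, Kamma, Larsen, Mathiasen, and Nelson (2019).

Theorems 2 and 3 are the main contribution. They do not follow from a minimax bound or from a lower bound on uniform deviations, because the Bayes rule is sparse and can be learned quickly by other means. The nearest analog we know is Zhang, Wainwright, and Jordan (2017) for penalized least squares, where the difficulty comes from a badly conditioned design.

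Three questions are left open:

1. The path bounds fix $J$ and use Assumption 5. We have not determined the rate when $K\le N$.
2. The densities in Theorems 2 and 3 are very uneven. Smoothness assumptions may permit faster rates.
3. The path bounds concern the unsmoothed criterion. They do not cover smoothed criteria or refitting after selection, although Theorem 4 applies to both.

## APPENDIX

Throughout, $N$ is large, $L=\ln N$, and $n=N-J$. Time indexes run from $J+1$ to $N$. Put $D(B)=B^{2/(2-q)}L/N$, so that $\epsilon_q(B)^{1+r}=D(B)$. Let $\mathcal F_t$ be generated by the observations up to time $t$, and let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $x_{2t}$.

**Random rounding.** Fix $b\in\bar\Omega$ with $B=\lceil|b|_q^q\rceil\le N$. For $j\ge0$, obtain $\beta^j$ by rounding each coordinate of $\beta$, independently and without bias, to a neighboring multiple of $2^{-j}$. Write $\tilde{\mathrm E}$ for expectation over the rounding, and set

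$$k_j=B2^{jq},\qquad \sigma_j=2^{-j}k_j^{1/2},\qquad\text{so that}\quad k_jL/N=D(B)\sigma_j^{-r}. \tag{A.1}$$

We have $\sum_i\min(1,2^j|\beta_i|)\le k_j$. So for $|w|_\infty\le1$, the variable $X=(\beta^j-\beta)'w$ has variance at most $\sigma_j^2$. Its summands are independent, centered, and bounded by $2^{-j}\le\sigma_j$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get

$$\tilde{\mathrm E}|\beta^j|_0\le k_j,\qquad \tilde{\mathrm E}|X|\le\sigma_j,\qquad \tilde{\mathrm E}e^{|X|/\sigma_j}\le2e. \tag{A.2}$$

If $\ln\psi$ is Lipschitz with constant $1/\sigma_j$, then (A.2) and Jensen's inequality give

$$e^{-1}\psi(x)\le\tilde{\mathrm E}\psi(x+X)\le2e\,\psi(x). \tag{A.3}$$

Note that $\sigma_0\ge1$ and $\sigma_j/\sigma_{j+1}\in[\sqrt2,2]$. For $\sigma\in[1/N,1]$, let $j(\sigma)$ be the first $j$ with $\sigma_j\le\sigma$. Then $\sigma_{j(\sigma)}\ge\sigma/2$ and $2^{j(\sigma)}\le N^4$.

Let $\mathcal U$ be the set of all possible rounded vectors with $2^j\le N^4$. At most $N^{Ci}$ of them have $i$ nonzero coordinates. We may therefore choose $d(u)=C(1+|u|_0)L$ with $\sum_{u\in\mathcal U}e^{-d(u)}\le N^{-7}$.

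Suppose an inequality fails with probability at most $6e^{-d(u)}$, or $6e^{-d(u)-d(\bar u)}$ for a pair. Then it holds simultaneously for all $u,\bar u,\gamma,B,j$ outside an event of probability $N^{-5}$. We call this *the union bound*. By (A.2), $\tilde{\mathrm E}d(\beta^j)\le Ck_jL$.

The first lemma adapts the repeated removal of blocks used by Merlevède, Peligrad, and Rio (2009). Its first two terms involve neither $J$ nor a logarithm.

**LEMMA A.1** (Exponential inequality). *Let Assumption 1 hold. Let $f_t$ be a function of the observations at times $t-J,\ldots,t$, with $|f_t|\le1$ and $\mathrm E[|f_t|\mid\mathcal F_{t-1}]\le\delta$. For $d\ge1$, with probability at least $1-6e^{-d}$,*

$$\Big|\sum_t(f_t-\mathrm Ef_t)\Big|\le C\left\{\sqrt{N\delta d}+d+\delta L\sqrt{N(J+1)d}\right\}.$$

**Proof.** We may assume $\delta\le1$ and $d\le N$. Let $Z(T)=\sum_{t\in T}(f_t-\mathrm Ef_t)$ and $\bar f_t=\mathrm E[f_t\mid\mathcal F_{t-1}]\in[-\delta,\delta]$. For $|\lambda|\le1$ we have $\mathrm E[e^{\lambda f_t}\mid\mathcal F_{t-1}]\le e^{\lambda\bar f_t+\lambda^2\delta}$. Successive conditioning gives, for any set $T$,

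$$\mathrm Ee^{\lambda Z(T)}\le e^{3|\lambda|\delta|T|}. \tag{A.4}$$

For $|\lambda|\le1/2$, separate $\sum(f_t-\bar f_t)$ from $\sum(\bar f_t-\mathrm Ef_t)$ by the Cauchy–Schwarz inequality, and apply Hoeffding's lemma to the second sum. This gives

$$\mathrm Ee^{\lambda Z(T)}\le\exp\{\lambda^2(2\delta|T|+\delta^2|T|^2)\}. \tag{A.5}$$

Let $\Lambda=\lceil L\rceil+1$ and $n_0=C'(J+1)\Lambda^2$, with $C'$ large. Divide an interval $T$ with $|T|>n_0$ into $2\Lambda$ consecutive blocks whose lengths differ by at most one. Let $T_i$ be $T$ with blocks $i$ and $i+\Lambda$ removed. Then $Z(T)=(\Lambda-1)^{-1}\sum_{i\le\Lambda}Z(T_i)$, so by convexity

$$\mathrm Ee^{\lambda Z(T)}\le\max_i\mathrm Ee^{\lambda_+Z(T_i)},\qquad\lambda_+=\lambda\Lambda/(\Lambda-1).$$

Each $T_i$ consists of three possibly empty intervals $T_{i1},T_{i2},T_{i3}$ of length at most $|T|/2$. The observations they involve are separated by at least $|T|/(4\Lambda)$ periods.

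Davydov's inequality states that $|\mathrm{cov}(Y_1,Y_2)|\le8\alpha^{1/2}\|Y_1\|_4\|Y_2\|_4$, where $\alpha$ is the mixing coefficient between the two variables (Hall and Heyde, 1980, Cor. A.2). Apply it twice and use (A.4). For $|\lambda_+|\le1/4$,

$$\mathrm Ee^{\lambda_+Z(T_i)}\le\prod_{l=1}^3\mathrm Ee^{\lambda_+Z(T_{il})}+16C_\alpha^{1/2}\exp\left\{-\frac{c_\alpha|T|}{8\Lambda}+3|\lambda_+|\delta|T|\right\}.$$

If $|\lambda_+|\delta\le c_\alpha/(48\Lambda)$, the last term is at most $1/N$. The product is at least one, so the error amounts to a factor of at most $1+1/N$.

Repeat the splitting until all intervals have length at most $n_0$. There are at most $N$ splits. Along any branch, $\lambda$ grows by at most $\{\Lambda/(\Lambda-1)\}^{\log_2N}<5$. Applying (A.5) to the final intervals gives

$$\mathrm E\exp\Big\{\lambda\sum_t(f_t-\mathrm Ef_t)\Big\}\le\exp\{1+C\lambda^2N(\delta+n_0\delta^2)\}\quad\text{for }|\lambda|\le\frac{c}{1+\delta L}.$$

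Chernoff's bound completes the proof, because $d\delta L\le\delta L\sqrt{Nd}$. ■

**LEMMA A.2** (Uniform deviation). *Under Assumptions 1–4 there is a constant $\lambda_0$ such that, with probability at least $1-N^{-2}$, $|R_N(b)-R(b)|\le\lambda_0\Delta_q(|b|_q^q)$ for all $b\in\bar\Omega$.*

**Proof.** Let $B=\lceil|b|_q^q\rceil$, $D=D(B)$, and $\epsilon=\epsilon_q(B)$. The claim is trivial if $D\ge1$. So assume $D<1$, which implies $B\le N$ and $1/N\le\epsilon<1$.

Let $l_t(u)=|y_t-I[\gamma x_{1t}+u'w_t>0]|$ and $\mathbb Zf=n^{-1}\sum_t(f_t-\mathrm Ef_t)$. With $j_0=j(1)$ and $j_1=j(\epsilon)$,

$$R_N(b)-R(b)=\tilde{\mathrm E}\,\mathbb Zl(\beta^{j_0})+\sum_{j=j_0}^{j_1-1}\tilde{\mathrm E}\,\mathbb Z\{l(\beta^{j+1})-l(\beta^j)\}+\tilde{\mathrm E}\,\mathbb Z\{l(\beta)-l(\beta^{j_1})\}. \tag{A.6}$$

Besides Lemma A.1 we use the following fact. If $f_t\in[0,1]$ is $\mathcal F_t$-measurable, then $e^{f_t}\le1+2f_t$. Hence, with probability at least $1-e^{-d}$,

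$$\sum_tf_t\le2\sum_t\mathrm E[f_t\mid\mathcal G_t]+d. \tag{A.7}$$

We apply both inequalities through the union bound and then average over the rounding. Both bounds are concave in $d$, so at level $j$ we may replace $d/N$ by $CD\sigma_j^{-r}$.

*First term.* Lemma A.1 with $\delta=1$ bounds it by $CL\sqrt{(J+1)D}$.

*Middle terms.* Let $\rho_j=\sigma_j/\epsilon>1$ and $\chi_j=8(1+\ln\rho_j)\le CL$. Note that $D\sigma_j^{-r}=\epsilon\rho_j^{-r}$. For $u,\bar u\in\mathcal U$ put $V_t=|(\bar u-u)'w_t|$. Assumption 2 gives

$$\mathrm E[\,|l_t(\bar u)-l_t(u)|\mid\mathcal G_t]\le SV_t.$$

Split $l_t(\bar u)-l_t(u)$ according to whether $V_t\le\chi_j\sigma_j$. For the part where this holds, Lemma A.1 with $\delta=S\chi_j\sigma_j$ gives the averaged bound

$$C\left\{\sqrt{\chi_jD\sigma_j^{1-r}}+\epsilon\rho_j^{-r}+\chi_jL\sqrt{(J+1)D\sigma_j^{2-r}}\right\}. \tag{A.8}$$

For the other part, take $(u,\bar u)=(\beta^j,\beta^{j+1})$. By (A.2), $\tilde{\mathrm E}e^{V_t/(2\sigma_j)}\le2e$ for every value of $w_t$. Therefore

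$$\tilde{\mathrm E}\,V_tI[V_t>\chi_j\sigma_j]\le C\sigma_je^{-\chi_j/4}\le C\epsilon/\rho_j.$$

Applying (A.7) to the absolute value of this part shows that it contributes at most $C\epsilon(\rho_j^{-1}+\rho_j^{-r})$.

There are at most $CL$ levels, and the $\rho_j$ form a geometric sequence. The first term in (A.8) equals $\epsilon(\chi_j\rho_j^{1-r})^{1/2}$. It sums to at most $C\epsilon$ if $r>1$, and to at most $CL^{3/2}\sqrt D$ if $r\le1$. Since $\sigma_j\le1$ and $r\le2$, the middle terms total at most $C\{\epsilon+L^3\sqrt{(J+1)D}\}$.

*Last term.* Let $\sigma=\sigma_{j_1}$ and $\phi_t(u)=\exp\{-|\gamma x_{1t}+u'w_t|/\sigma\}$. Rounding changes the prediction only if it moves the index by at least $|b'z_t|$. By (A.2) and (A.3),

$$\tilde{\mathrm E}|l_t(\beta)-l_t(\beta^{j_1})|\le2e\,\phi_t(\beta)\le2e^2\,\tilde{\mathrm E}\phi_t(\beta^{j_1}).$$

Assumption 2 gives $\mathrm E[\phi_t(u)\mid\mathcal G_t]\le2S\sigma$. So (A.7) bounds the last term by $C(\sigma+D\sigma^{-r})\le C\epsilon$.

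Adding the three bounds and using $B\le2|b|_q^q$ proves the lemma. ■

**Proof of Theorem 1.** Work on the event of Lemma A.2 and take $b\in H_q(B)$. Since $\Delta_q$ is increasing, concave, and zero at the origin, $\Delta_q(x)\le\Delta_q(B)(1+x/B)$. So both penalties satisfy $\lambda\Delta_q(x)\le\mathrm{pen}(x)+\lambda\Delta_q(B)$ and $\mathrm{pen}(B)=\lambda\Delta_q(B)$. Hence

$$R(\tilde b)\le R_N(\tilde b)+\mathrm{pen}(|\tilde b|_q^q)+\lambda\Delta_q(B)\le R_N(b)+2\lambda\Delta_q(B)+1/N\le R(b)+3\lambda\Delta_q(B)+1/N.\quad ■$$

The lower bounds rest on a theorem of Litvak, Pajor, Rudelson, and Tomczak-Jaegermann (2005). We use the form given by Guédon, Krahmer, Kümmerle, Mendelson, and Rauhut (2019, Thm. 1.2).

> Let $0<\zeta<1$ and $G\ge C(\zeta)h$. Consider $G$ independent vectors of $h$ independent random signs. With probability at least $1-2\exp(-cG^{1-\zeta}h^\zeta)$, the convex hull of these vectors and their negatives contains $c(\zeta)\{u:|u|_\infty\le1,\ |u|_2\le\sqrt{\ln(eG/h)}\}$.

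The next lemma is an $\ell_q$ quotient property of the kind used by Saab and Yılmaz (2010), with an added Euclidean bound.

**LEMMA A.3** (Interpolation by irrelevant regressors). *Let Assumptions 4 and 5 hold. Let $\Xi$ be a matrix of independent random signs with $h\le N$ rows and between $K/2$ and $K$ columns. Let $\max(h,L^2)\le M\le3N$. With probability at least $1-e^{-N}$, the following holds for all $\omega>0$. Every $u\in\Re^h$ with $|u|_2\le\omega\sqrt M$ and $|u|_\infty\le\omega\sqrt{M/L}$ equals $\Xi\theta$ for some $\theta$ with*

$$|\theta|_q^q\le C\omega^q(M/L)^{1-q/2},\qquad|\theta|_2\le\omega/100.$$

**Proof.** Let $\|u\|=\max(|u|_\infty,|u|_2/\sqrt L)$, and choose $\zeta$ with $a_0(1-\zeta)>1$. Apply the quoted theorem to each of the at most $(K+1)^N$ matrices obtained by deleting up to $N$ columns. Outside an event of probability $e^{-N}$, and after any such deletion, every $u$ is a convex combination of the remaining columns multiplied by $\pm A\|u\|$. Here $A$ is a constant.

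Let $k=\lceil(200A)^2M/L\rceil\le N$. Draw $Y_1,\ldots,Y_k$ in turn, so that each is $\pm A\|u\|$ times a column not yet drawn and has conditional mean $u$. The vectors $Y_i-u$ are bounded martingale differences. Hoeffding's lemma and a variance calculation give

$$\mathrm E\Big\|u-k^{-1}\sum_iY_i\Big\|\le A\|u\|\left\{\sqrt{2\ln(2N)/k}+\sqrt{M/(kL)}\right\}\le\|u\|/2.$$

So some $\theta_1$, with $k$ nonzero entries of modulus $A\|u\|/k$, has $\|u-\Xi\theta_1\|\le\|u\|/2$. There are finitely many candidates, so the choice can be made measurably.

Repeat the step on the residual, and let $\theta=\sum_i\theta_i$. Then $\Xi\theta=u$, $|\theta|_q^q\le Ck^{1-q}\|u\|^q$, and $|\theta|_2\le2A\|u\|/\sqrt k$. It remains to use $\|u\|\le\omega\sqrt{M/L}$. ■

Lemmas A.4–A.6 concern model (8), with $J$ fixed, $m\le N$, and Assumptions 4 and 5 in force. A small constant $\tau\in(0,1/4]$ will be chosen later. The constants in these lemmas do not depend on $p$, $m$, or $\tau$, although the required size of $N$ may depend on $\tau$.

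Let $s_t^*$ be the sign of $x_{1t}+s_t$, and define

$$\Pi_b(\sigma)=\mathrm E\exp\{-(s_t^*\,b'z_t)_+/\sigma\}.$$

**LEMMA A.4** (Limit on overfitting). *With probability at least $1-N^{-4}$, for all $b\in\bar\Omega$ with $|b|_q^q\le N$ and all $\sigma\in[1/N,1]$,*

$$R_N(b^*)-R_N(b)\le C\{\Pi_b(\sigma)+D(|b|_q^q)\sigma^{-r}\}.$$

**Proof.** Let $j=j(\sigma)$ and $\psi_t(u)=\exp\{-(s_t^*(\gamma x_{1t}+u'w_t))_+/\sigma_j\}$. If $b$ and $b^*$ predict differently at time $t$, then $\psi_t(\beta)=1$. By (A.3), the left side is at most $en^{-1}\sum_t\tilde{\mathrm E}\psi_t(\beta^j)$.

The $\psi_t(u)$ are independent within each residue class of $t$ modulo $J+1$. Hölder's inequality over these classes shows that

$$\sum_t\psi_t(u)\le2n\,\mathrm E\psi_t(u)+(J+1)d$$

with probability at least $1-e^{-d}$. Apply the union bound and average over the rounding. By (A.3), $\mathrm E\tilde{\mathrm E}\psi_t(\beta^j)\le2e\,\Pi_b(\sigma)$. The other term follows from (A.1). ■

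Call the numbers $g_i=1000^{-i}$, $i\ge0$, *levels*. For a sufficiently large constant $C_1$, put

$$\Gamma(g)=C_1(\tau g)^q(Ng/L)^{1-q/2}.$$

**LEMMA A.5** (Cheap competitors). *Suppose that*

$$p\le1/\tau,\qquad\mathrm Ex_{1t}^2\le2\tau^2,\qquad\mathrm Ee^{x_{1t}^2/4}\le2. \tag{A.9}$$

*(i) Let $L^3/N\le g\le1$ and $\mu\in[0,1]$ satisfy*

$$P(|x_{1t}-\mu|\le\tau g)\ge g/5,\qquad P(\mu+\tau g<x_{1t}<1)\le g/500. \tag{A.10}$$

*With probability at least $1-N^{-4}$, some $b^\circ\in\bar\Omega$ has $|\beta^\circ|_q^q\le m\mu^q+\Gamma(g)$ and $R_N(b^\circ)\le R_N(b^*)-g/50$.*

*(ii) With probability at least $1-N^{-4}$, some $b^\circ\in\bar\Omega$ has $|\beta^\circ|_q^q\le\Gamma(1)$ and $R_N(b^\circ)=0$.*

**Proof.** (i) Let $X_t=x_{1t}+\mu s_t$ and $T=\{t:|X_t|\le\tau g\}$. By symmetry, (A.9), (A.10), and Chernoff's bound, the following hold outside an event of probability $Ce^{-cNg}$:

(a) $|T|\le3Ng$.

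(b) At least $ng/25$ outcomes in $T$ are reversed. The mean of this count is at least $ng/20$.

(c) At most $ng/100$ indexes $t\notin T$ have $I[X_t>0]\ne I[x_{1t}+s_t>0]$. The mean is at most $ng/500$.

(d) $\sum_{t\notin T}(\tau g/X_t)^2\le3ng$. The summands lie in $[0,1]$, and the mean is at most $2ng$.

Condition on all variables other than the $\xi_t$. Apply Lemma A.3 to the rows $(\xi_t)_{t\in T}$, with $M=3Ng$, $\omega=2\tau g$, and $u_t=\tau g(2y_t-1)-X_t$. Let $b^\circ$ have the index $X_t+\theta'\xi_t$. It lies in $\bar\Omega$, has the stated norm, and makes no error on $T$.

The vector $\theta$ does not depend on $(\xi_t)_{t\notin T}$. So for $t\notin T$, adding $\theta'\xi_t$ changes the predictions $I[X_t>0]$ conditionally independently. By Chebyshev's inequality, the probability of a change at time $t$ is at most $|\theta|_2^2/X_t^2\le(\tau g/X_t)^2/2500$. By (d) and Chernoff's bound, at most $ng/100$ predictions change, except with probability $e^{-cNg}$. Combining this with (b) and (c) gives

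$$R_N(b^\circ)\le R_N(b^*)-g/25+g/100+g/100.$$

(ii) By (A.9) and Bernstein's inequality, $\max_t|x_{1t}|\le L$ and $\sum_tx_{1t}^2\le4N\tau^2$, except with probability $o(N^{-4})$. Apply Lemma A.3 to all rows, with $M=N$, $\omega=3\tau$, and $u_t=\tau(2y_t-1)-x_{1t}$. The index $x_{1t}+\theta'\xi_t$ makes no error. ■

For a rule $b$ with $Q=|\beta|_q^q\ge1/4$, let $g(b)$ be the largest level with $\Gamma(g)\le Q/4$. If $g(b)=1$, then $b$ is dominated by the rule in Lemma A.5(ii). The next lemma handles the other case.

**LEMMA A.6** (Comparison at a given norm). *There are constants $c_1,\tau_0>0$ such that the following holds if $\tau\le\tau_0$, $Q\ge1/4$, and $g=g(b)<1$. First, $g\ge c_1\epsilon_q(Q)$. Second, on the event of Lemma A.4,*

$$\Pi_b(\tau^{1/2}g)\le7\tau^{1/2}g\quad\text{implies}\quad R_N(b)>R_N(b^*)-g/50.$$

**Proof.** By maximality, $|b|_q^q\le5Q<20\,\Gamma(1000g)=o(N)$. Hence

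$$\epsilon_q(Q)^{1+r}\le D(|b|_q^q)\le C(\tau g)^rg.$$

This gives the first claim. In particular, $g\ge L^3/N$ and $\tau^{1/2}g\ge1/N$. Lemma A.4 with $\sigma=\tau^{1/2}g$ now gives

$$R_N(b^*)-R_N(b)\le C(\tau^{1/2}+\tau^{r/2})g,$$

which is less than $g/50$ for small $\tau$. ■

**Proof of Theorem 2.** Fix $\tau\le\tau_0$ with $\tau^q\le1/16$. Let $\pi=c_2\min\{1,\epsilon_q(v)\}$. Choose the constant $c_2\le\tau^2$ so small that

$$\pi\le\min(\tau^{1/2},1/500)\,g\quad\text{whenever }g\ge c_1\epsilon_q(m/4). \tag{A.11}$$

Let $x_{1t}$ be uniform on $[-\tau,\tau]$ with probability $1-\pi$, and standard normal otherwise. Then (A.9) holds, so we may take $S=1/\tau$. Condition (A.10) holds with $\mu=\tau$ at every level in the range of (A.11), and there are at most $L$ such levels. Work on the intersection of the corresponding events of Lemmas A.4 and A.5, which has probability at least $1-N^{-2}$.

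By (9), it suffices to show that every $b$ with $\mathsf d(b)\le\tau\pi/11$ is dominated. Let $W_t=\beta'w_t$.

*Step 1: the index is usually close to the Bayes index.* On the normal component, $b$ and $b^*$ disagree with probability at most $\tau/11$. Condition also on $w_t$, and let $\Phi$ be the standard normal distribution function. If $\gamma=-1$, the probability of disagreement is at least $\Phi(-1)>1/11$. If $\gamma=1$ and $|W_t-s_t|>1/2$, it is at least $\Phi(3/2)-\Phi(1)>1/11$. Therefore

$$\gamma=1,\qquad P(|W_t-s_t|>1/2)\le\tau. \tag{A.12}$$

*Step 2: the norm is large.* Let $\beta_1,\ldots,\beta_m$ denote the dummy coefficients. Then $s_tW_t=\beta_{U_t}+s_tA_t$, where $A_t$ collects the intercept, the irrelevant regressors, and the lags. The variable $s_tA_t$ is symmetric and independent of $U_t$. By (A.12), at most a fraction $2\tau$ of the dummy coefficients are below $1/2$. Thus $Q=|\beta|_q^q\ge m/4$.

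*Step 3: few observations are near the boundary.* We have $\Pi_b(\sigma)\le\mathsf d(b)+\mathrm Ee^{-|b'z_t|/\sigma}$. Consider the uniform component. If $|W_t-s_t|\le1/2$, then $|b'z_t|\ge1/4$. For any other $w_t$, the conditional mean of $e^{-|b'z_t|/\sigma}$ is at most $\sigma/\tau$. By (A.12),

$$\Pi_b(\sigma)\le2\pi+e^{-1/(4\sigma)}+\sigma\le2\pi+5\sigma. \tag{A.13}$$

*Step 4: domination.* We may assume $g=g(b)<1$. By Step 2 and Lemma A.6, $g$ is in the range of (A.11). So (A.13) gives $\Pi_b(\tau^{1/2}g)\le7\tau^{1/2}g$, and hence $R_N(b)>R_N(b^*)-g/50$. The rule of Lemma A.5(i) therefore has smaller empirical risk than $b$. It also has

$$|\beta^\circ|_q^q\le m\tau^q+Q/4\le Q/2\le Q-1/8.$$

Thus $b$ is dominated. ■

**Proof of Theorem 3.** Choose $\nu_1$ with $(2-q)/(2+q)<\nu_1<\min(\nu,1-q/2)$, and put

$$\iota=\nu_1(1+q/2)-(1-q/2)\in(0,1).$$

Fix $\kappa>\max(1/\iota,1/\tau_0,256)$, and let $\tau=1/\kappa$ and $\mu_i=1-g_i^{1/\kappa}$. Define

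$$p(x)=p_0(x)+\frac{c_*}{\tau}\sum_{i\ge0}I\big[\,\big||x|-\mu_i\big|\le\tau g_i\big],\qquad p_0(x)=c_3\big||x|-1\big|^{\kappa-1}e^{-x^2},$$

where $c_*$ normalizes $p$. Redefining $p$ at $\pm1$ makes it positive everywhere.

*Properties of $p$.* The intervals in the sum are disjoint, because $\mu_{i+1}-\mu_i\ge3\tau g_i$. They lie in $(-1,1)$, and $\mu_i\le7i\tau$. For a sufficiently small $c_3>0$, we therefore have $c_*\in[1/5,1/2]$, condition (A.9), and

$$\int_{|x-1|\le u}p_0(x)\,dx\le u^\kappa/2000\quad\text{for all }u>0.$$

The interval centered at $\mu_i$ has probability at least $2g_i/5$. The probability between that interval and $1$ is at most $g_i/999+g_i/2000$. So (A.10) holds for every pair $(g_i,\mu_i)$. The same interval lies at distance at least $g_i^{1/\kappa}/2$ from $1$. Consequently,

$$P(|x_{1t}+s_t|\le u\mid s_t)\le\min\{1,3(2u)^\kappa\}\le12u^2. \tag{A.14}$$

By the Borel–Cantelli lemma, almost surely for all large $N$, the events of Lemmas A.4 and A.5 hold at all levels $g_i\ge L^3/N$. We show that every $b$ with $\mathsf d(b)\le2N^{-\nu}$ is then dominated. Constants written $c_\kappa$ or $C_\kappa$ may depend on $p$.

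*Properties of $b$.* If $\gamma=-1$, then $\mathsf d(b)\ge P(x_{1t}>1)>0$. So $\gamma=1$ for large $N$. Let $V_t=|\beta'w_t-s_t|$. The component $p_0$ alone gives

$$\mathsf d(b)\ge c_\kappa\,\mathrm E\min(V_t,1)^\kappa. \tag{A.15}$$

Let $\beta_1$ be the coefficient of $s_t$. By the symmetry used in Step 2 above, $V_t\ge|\beta_1-1|$ with probability at least $1/2$. Hence

$$Q=|\beta|_q^q\ge1-C_\kappa N^{-\nu/\kappa}. \tag{A.16}$$

If $|x_{1t}+s_t|>2V_t$, then $s_t^*\,b'z_t\ge|x_{1t}+s_t|/2$. So (A.14) and (A.15) give

$$\Pi_b(\sigma)\le P(|x_{1t}+s_t|\le2V_t)+\mathrm Ee^{-|x_{1t}+s_t|/(2\sigma)}\le C_\kappa N^{-\nu}+96\sigma^2. \tag{A.17}$$

*Case $Q>4$.* We may assume $g=g(b)<1$. Then $g\ge c_1\epsilon_q(1)$, so $N^{-\nu}=o(g)$ uniformly in $b$. Since $\tau\le1/256$, (A.17) gives $\Pi_b(\tau^{1/2}g)\le7\tau^{1/2}g$. By Lemmas A.5(i) and A.6, some $b^\circ$ has smaller empirical risk than $b$ and $|\beta^\circ|_q^q\le1+Q/4\le Q/2$.

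*Case $Q\le4$.* Apply Lemma A.4 and (A.17) with $\sigma=N^{-1/(2+r)}$. Since $2/(2+r)=1-q/2$,

$$R_N(b^*)-R_N(b)\le C_\kappa N^{-\nu}+CLN^{-(1-q/2)}=o(N^{-\nu_1}).$$

Take the level $g_i\in[N^{-\nu_1},1000N^{-\nu_1})$. The rule of Lemma A.5(i) then has smaller empirical risk than $b$, and

$$|\beta^\circ|_q^q\le\mu_i^q+\Gamma(g_i)\le1-qN^{-\nu_1/\kappa}+CN^{-\iota}.$$

Since $\nu_1/\kappa<\min(\iota,\nu/\kappa)$, (A.16) shows that the right side is at most $Q-1/N$ for large $N$.

In both cases $b$ is dominated, and (9) completes the proof. ■

**Proof of Theorem 4.** Let $\omega=\min\{1,\epsilon_q(B)\}$ and $M=\lceil c_4N\omega\rceil$, where $c_4>0$ is small. Fix an $M\times(K-1)$ sign matrix $\Xi$ with the property in Lemma A.3. For each $\eta\in\{-1,1\}^M$ there is $\theta_\eta$ with $\Xi\theta_\eta=\omega\eta$, $|\theta_\eta|_\infty\le1$, and

$$|\theta_\eta|_q^q\le Cc_4^{1-q/2}\,\omega^{1+q/2}(N/L)^{1-q/2}\le B/2.$$

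Let the observations be i.i.d. Take $U_t$ uniform on $\{1,\ldots,M\}$, let $x_{2t}'$ be row $U_t$ of $\Xi$, and let $x_{1t}$ be standard normal and independent of $U_t$. Let $y_t=I[x_{1t}+\theta_\eta'x_{2t}>0]$, reversed independently with probability $1/4$. The Bayes rule lies in $H_q(B)$. The excess risk of any classifier is half its probability of disagreeing with that rule.

Give $\eta$ the uniform prior. Reveal to the classifier the $N$ sample observations, the $J$ observations preceding the test point, and the test regressors $(x_1,U)$. Consider the event that $|x_1|<\omega$ and that none of those $N+J$ observations has both $U_t=U$ and $|x_{1t}|<\omega$. Its probability is at least

$$c\,\omega(1-\omega/M)^{2N}\ge c'\omega.$$

On this event the likelihood does not involve $\eta_U$, while the Bayes prediction is $I[\eta_U=1]$. The classifier therefore disagrees with the Bayes rule with conditional probability $1/2$. The excess risk averaged over the prior is at least $c'\omega/4$, so it is at least this large for some $\eta$. ■
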